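# ReLUs Are Not Sufficient for Optimal Edge Recovery Under the Layerwise Variation Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed to tune implicit neural representations by selecting the network whose variation norm, summed over layers, is smallest. We study how strongly this norm restricts planar networks of unlimited width, with bounded first-layer weights and activation scale. For $L$ hidden layers and norm at most $B$, let $\gamma_L$ be the best exponent in a metric entropy bound of the form $C(B^L/\varepsilon)^\gamma$. For a class of smooth activations that includes the sine, the Gaussian and the real Gabor wavelet, we prove the sharp law $\gamma_L=(4/5+o(1))/\log_2L$ as $L\to\infty$. For activations made of finitely many ReLUs, $4/5\le\gamma_L<1$ at every depth.

This gap governs the recovery of edges. At sufficiently large fixed depth, smooth networks penalized by a power of the norm denoise piecewise smooth images with a rate exponent arbitrarily close to the minimax one, without validation data. On a straight edge, their squared error at $n$ random pixels is $n^{-1+\eta}$, with $\eta$ arbitrarily small. For ReLU-based networks of any fixed depth, every optimal trade-off between training loss and norm has error polynomially larger than $n^{-2/3}$ on that edge. These results concern near-global minimizers, not gradient descent.

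## 1 Introduction

An implicit neural representation (INR) stores an image as a network that maps coordinates to intensities. Most designs use a smooth activation, such as the sine (Sitzmann et al., 2020), the Gaussian (Ramasinghe and Lucey, 2022) or the Gabor wavelet (Saragadam et al., 2023). Shenouda, Zhou and Nowak (2024) obtained comparable results with the BW-ReLU, a piecewise linear wavelet made of seven ReLUs. They also observed that, at equal training loss, the network of smallest variation norm gave the best reconstruction, and suggested this as a tuning rule. Can such a rule be optimal for images with edges? And does it matter whether the activation is made of ReLUs?

Consider a network on $\Omega=[0,1]^2$ with activation $\zeta$, scale $c$ and $L$ hidden layers,

$$
z^1=c(W_0x-b_0),\qquad z^{\ell+1}=c\big(W_\ell\zeta(z^\ell)-b_\ell\big)\quad(1\le\ell<L),\qquad f_\theta=W_L\zeta(z^L)-b_L. \tag{1}
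$$

Let $w_k$ be the $k$th row of $W_0$ and $W_{\ell,:k}$ the $k$th column of $W_\ell$. The *layerwise variation norm* is

$$
V(\theta)=c\Big(\sum_k\|W_{1,:k}\|_2\|w_k\|_2+\sum_{\ell=2}^L\sum_k\|W_{\ell,:k}\|_2\Big). \tag{2}
$$

Up to a factor 16, this is the quantity in Appendix D.4 of Shenouda, Zhou and Nowak (2024). We add two conventions. First, $\|w_k\|_2\le1$, so that $c$ sets the frequency of the first layer. Second, $c$ is part of $\theta$ and ranges over a fixed compact subset of $(0,\infty)$. Widths and biases are unrestricted.

We call $\zeta$ *smooth* if it is nonconstant, infinitely differentiable, and either is periodic or has a Schwartz derivative. Examples are the sine, the Gaussian, the real Gabor wavelet, tanh and a mollified BW-ReLU. We call $\zeta$ *piecewise linear* if it is continuous, has finitely many affine pieces and is not affine. Examples are the ReLU $\sigma$ and the BW-ReLU.

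A network of norm $B$ can steepen a function by a factor of order $B$ in each layer. An edge of width $\delta$ therefore needs $B^L\gtrsim1/\delta$. The difficulty is that this gain can also be spent on fitting noise. A ReLU keeps its kink however small its weights are, so the gain can magnify a large collection of cheap neurons. A smooth neuron with small weights is nearly a polynomial, and we show that a collection of such neurons holds much less information. Our contributions are:

1. **A sharp depth law for the variation norm.** For smooth activations, the entropy exponent is asymptotic to $4/(5\log_2L)$. For piecewise linear activations, it is never below $4/5$ (Theorem 3.1).
2. **Guarantees for tuning by the norm.** For smooth activations and large fixed depth, a single penalty nearly attains the minimax denoising exponent $\beta/(\beta+1)$ for images with $C^\beta$ pieces and edges. We also treat noiseless pixels, and tomography of piecewise constant images (Theorem 4.1).
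3. **An obstruction for ReLUs.** For piecewise linear activations of any fixed depth, no optimal trade-off between loss and norm reaches in-sample squared error $n^{-2/3}$ on one noisy straight edge (Theorem 4.2).

## 2 Related Works

The norm (2) comes from the function-space theory of Parhi and Nowak (2022) and Shenouda, Parhi, Lee and Nowak (2024). Entropy exponents of shallow ReLU variation spaces are due to Siegel and Xu (2024). Nakhleh and Nowak (2026) bound the entropy of a different family of deep variation spaces, and Wang, Wang and Ziyin (2026) study width-independent compression for analytic activations. At fixed norm, smoothness alone gives small entropy. Edges force the norm to grow with the sample size, and the dependence on the norm is what we determine.

ReLU networks are nearly optimal for piecewise smooth functions when nonzero weights are counted or approximately counted (Petersen and Voigtlaender, 2018; Imaizumi and Fukumizu, 2019; Ohn and Kim, 2022). Zhang and Wang (2023) obtain local adaptivity from weight decay in a parallel architecture. Our lower bound concerns the norm (2) and is consistent with these results.

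Liu et al. (2026) prove optimal Sobolev rates for smooth networks of tuned width. Their separation from the ReLU is an approximation bound that disappears as depth grows, and they leave a corresponding statistical lower bound open. Ding et al. (2026) give a separation in the uniform norm. Ours is in squared error, at unlimited width and every fixed ReLU depth.

Our proofs borrow the hierarchical tensor format of Hackbusch and Kühn (2009) and the use of cuts to bound tensor ranks, as in Levine et al. (2018). The elementary network blocks follow Mhaskar and Micchelli (1995) and Mhaskar (1996). The statistical arguments follow van de Geer (2000) for upper bounds and are in the spirit of Chatterjee (2014) for lower bounds.

## 3 Variation Norm and Depth

Let $H(B,\varepsilon)$ be the logarithm of the number of balls of radius $\varepsilon$ in $L^\infty(\Omega)$ needed to cover

$$
\{f_\theta-f_\theta(0):V(\theta)\le B\}.
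$$

We compare this entropy with the available gain $B^L$. Define $\gamma_L$ as the infimum of all $\gamma>0$ for which there is a constant $C$ with

$$
H(B,\varepsilon)\le C(B^L/\varepsilon)^\gamma\qquad\text{for all }B\ge1,\ \varepsilon>0. \tag{3}
$$

The constant may depend on $L$.

**Theorem 3.1.** *If $\zeta$ is smooth, then*

$$
\gamma_L=\frac{4/5+o(1)}{\log_2L}\qquad(L\to\infty).
$$

*If $\zeta$ is piecewise linear, then $4/5\le\gamma_L\le1-1/(20L)$ for every $L\ge1$.*

The proof is in Appendix B. To see where the constant comes from, suppose a layer creates $D$ features as products of $r$ features from a layer that has about $D^{1/r}$. Under (2), it can afford weights of size $D^{-(1+1/r)/2}$. Each product is therefore attenuated by $D^{-(r+1)/2}$. Building $B^p$ features takes about $\log_rp$ such rounds, and undoing the total attenuation takes about

$$
\frac{r+1}{2\log_2r}\,p\log_2p
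$$

amplifying layers. Over integers, the leading factor is smallest at $r=4$, where it equals $5/4$. This gives the following construction.

**Proposition 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\zeta$ be smooth, $p\ge1$, $K>0$, $k\in\{1,2\}$ and $L\ge\frac54p\log_2p+C_0p$. For all large $B$, every real trigonometric polynomial $P$ in $k$ of the coordinates, with $|P|\le1$ and degree less than $B^{p/k}$ in each, is within $B^{-K}$ on $\Omega$ of a network with $V(\theta)\le CB$. Neither $C$ nor the threshold for $B$ depends on $P$.*

The proof is in Appendix A. The main work in Theorem 3.1 is to show that no other arrangement of weights improves the leading exponent.

## 4 Recovering Edges

Fix $\beta>0$ and an integer $Q\ge1$. Let $\mathcal I^\beta$ consist of the images

$$
f^*=\sum_{j=1}^Qg_j\mathbf 1_{E_j},\qquad \|g_j\|_{C^\beta}\le Q.
$$

Here each $E_j$ is an intersection of at most $Q$ sets of the form $\{\pm(x_2-\phi(x_1))>0\}$ or $\{\pm(x_1-\phi(x_2))>0\}$, with $\|\phi\|_{C^\beta}\le Q$. The case $\beta=2$ is the usual model of cartoon images.

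In the denoising problem we observe

$$
y_i=f^*(x_i)+\xi_i,\qquad i=1,\dots,n, \tag{4}
$$

where the $x_i$ are uniform on $\Omega$, the $\xi_i$ are standard normal, and all are independent. Write $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$. The minimax exponent for squared error is $\beta/(\beta+1)$ (Stone, 1982; Korostelev and Tsybakov, 1993).

### 4.1 Smooth Activations

Put $\gamma=\gamma_L+1/L$ and

$$
\operatorname{pen}(\theta)=\log n\,\Big(\frac{\max\{V(\theta),1\}^{\gamma L}}n\Big)^{2/(2+\gamma)}. \tag{5}
$$

This penalty does not involve $\beta$. A *penalized fit* minimizes training loss plus penalty to within $1/n$. Let $\bar f$ denote $f$ clipped to $[-Q^2,Q^2]$.

**Theorem 4.1.** *Let $\zeta$ be smooth and $\beta,\eta>0$. For every sufficiently large fixed $L$, the following hold with probability tending to one as $n\to\infty$, uniformly over $f^*\in\mathcal I^\beta$.*

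*(a) Denoising. In model (4), every penalized fit $\hat f$ for the loss $\|y-f\|_n^2$ satisfies*

$$
\|\hat f-f^*\|_n^2+\|\bar{\hat f}-f^*\|_{L^2}^2\le n^{-\beta/(\beta+1)+\eta}.
$$

*(b) Lowest norm at a given loss. Suppose the pixels are noiseless and $\tau\ge n^{-\beta/(\beta+1)}$. If $\hat f$ minimizes $V$ to within $1$ among networks with training loss at most $\tau$, then*

$$
\|\bar{\hat f}-f^*\|_{L^2}^2\le C\tau+n^{-\beta/(\beta+1)+\eta}.
$$

*(c) Tomography. Suppose $\beta\ge1$ and the $g_j$ are constant. Extend functions by zero outside $\Omega$, and observe $y=\mathcal Rf^*+n^{-1/2}\xi$, where $\mathcal R$ is the Radon transform and $\xi$ is white noise. Take a penalized fit for the loss $\|\mathcal Rf\|^2-2\langle y,\mathcal Rf\rangle$, and remove its frequencies above $n^{\beta/(2\beta+1)}$. The result has squared $L^2$ error at most $n^{-\beta/(2\beta+1)+\eta}$.*

The proof is in Appendix C. For $\beta=2$, the exponent $2/5$ in (c) is the one obtained with curvelets by Candès and Donoho (2002).

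### 4.2 Piecewise Linear Activations

Call a network *efficient* if its training loss is within $1/n$ of the infimum over all networks of no larger norm. This includes fits under a constraint on $V$ and fits penalized by any nondecreasing function of $V$. The constraint or penalty may be chosen using the data, or even using $f^*$.

**Theorem 4.2.** *Let $\zeta$ be piecewise linear, fix $L\ge1$, and take $f^*=\mathbf 1\{x_1>1/2\}$ in (4). With probability tending to one, every efficient network satisfies*

$$
\|f_\theta-f^*\|_n^2>n^{-\alpha},\qquad \alpha=\frac{6L}{9L+1}<\frac23.
$$

*This remains true if the first-layer weights and the scale $c>0$ are unrestricted.*

The proof is in Appendix D. We do not claim that this value of $\alpha$ is sharp. The image belongs to $\mathcal I^\beta$ for every $\beta$, so sufficiently deep smooth networks recover it with error $n^{-1+\eta}$. In particular, rounding the corners of the BW-ReLU by any fixed amount changes the attainable exponent.

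## 5 Conclusion

For smooth activations and large depth, the layerwise variation norm is enough to recover images with edges at nearly the optimal exponent, with no restriction on width. For activations made of ReLUs it is not, at any fixed depth.

These are asymptotic statements about near-global minimizers. The constants grow with depth, and our constructions use very small intermediate signals. We obtain no positive guarantee for the three hidden layers common in experiments. It remains open to find $\gamma_L$ at such depths, and to decide whether gradient methods show the same separation.

## A Proof of Proposition 3.2

Throughout the appendices, constants may depend on $\zeta$, $L$ and other fixed parameters. They never depend on $B$, $\varepsilon$, $n$ or the widths. We call the $L$ terms of (2) the *layer norms*. Absorbing $c$ into the weights changes them by bounded factors, so for smooth activations we take $c=1$. The first-layer weights constructed below tend to zero and are therefore admissible.

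Choose an integer $J$ with $a=p/4^J\in(1/80,1/20]$, and put $b=\lceil B^a\rceil$. An error is *negligible* if it can be made $O(B^{-K'})$ for any prescribed $K'$ by increasing constants, without adding layers. We use two blocks, each with one hidden layer.

**Product block.** Since $\zeta$ is not a polynomial, for every $r\ge1$ there is $t_0$ with $\zeta^{(r)}(t_0)\ne0$. For any $R>r$, Taylor's theorem and a Vandermonde system give constants $\alpha_j$ such that

$$
\sum_{j=0}^R\alpha_j\zeta(t_0+ju)=u^r+O(|u|^{R+1}).
$$

By polarization, $O(1)$ neurons with weights $O(1)$ compute $u_1\cdots u_r$ with error $O(\max_i|u_i|^{R+1})$. For $r=1$ this is an identity block.

**Univariate block.** Suppose $\varphi$ is supported in $[-3,3]$ and $\|\varphi^{(r)}\|_\infty\le C_rb^{2r}$ for all $r\ge0$. We claim that it can be computed on $[-3,3]$, with negligible error, by $O(b^8)$ neurons with input weights $O(b^3)$ and output weights $O(1)$.

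Truncating its Fourier series on $[-\pi,\pi]$ at frequency $b^3$ has negligible error. It therefore suffices to compute $e^{i\lambda s}$ on $|s|\le Cb^3$, for one fixed $\lambda\ne0$, using $O(b^5)$ translates of $\zeta$, and then to take real parts.

If $\zeta$ is periodic, choose a frequency $\lambda\ne0$ with nonzero Fourier coefficient. Then $e^{i\lambda s}$ is a constant multiple of the average of $\zeta(s-y)e^{i\lambda y}$ over a period. The Riemann sum with $b$ points has negligible error.

Otherwise, $\psi(s)=\zeta(s+1)-\zeta(s)$ is a nonzero Schwartz function. Choose $\lambda\ne0$ with $\hat\psi(\lambda)\ne0$, and use $\int\psi(s-y)e^{i\lambda y}dy$. Discretizing with step $1/b$ has negligible error by Poisson summation. Truncating to $|y|\le b^4$ has negligible error by rapid decay. This proves the claim.

**Step 1: Features.** Put $G=4^J/k$. For each variable $x$ and each $0\le r<G$, form the group of $2b$ features

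$$
\cos(jb^rx),\quad \sin(jb^rx),\qquad 0\le j<b.
$$

There are $4^J$ groups. Write the frequencies of $P$ in base $b$ and apply the addition formulas. This expresses $P$ as a linear combination of products with one factor from each group. The coefficients have absolute sum $O(b^{4^J})$.

The first hidden layer applies identity blocks to $x/b$. For $j\ge1$, the Chebyshev polynomials $T_j$ satisfy

$$
\cos(jb^rx+\vartheta)=T_j\circ T_b^{\circ r}\big(\cos(x+\vartheta/(jb^r))\big).
$$

For $j\le b$, multiply $T_j$ by a smooth cutoff that equals one on $[-1,1]$ and vanishes at distance $b^{-2}$ from it. The polynomial is bounded on the larger interval, so Markov's inequality shows that the univariate block applies. It also applies to the cosine with a fixed cutoff. We pad shorter chains with $T_1$.

These maps are $O(b^2)$-Lipschitz, so errors remain negligible. All features are obtained in $G+2\le80p+2$ layers. There are $O(b)$ chains, so each layer norm is $O(b\cdot b^{16}\cdot b^3)=O(B)$.

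**Step 2: Products.** Merge the groups four at a time. After round $j$, each merged group has $D_j=(2b)^{4^j}$ products. We compute each product multiplied by a common factor $s_j$, where $s_0=1$.

In round $j$, multiply the available signals by

$$
\rho_j=(D_jD_{j-1})^{-1/2}=D_j^{-5/8}
$$

and apply product blocks with $r=4$. The first round has layer norm $O(b^{12})$. In later rounds, each of $O(D_{j-1})$ neurons feeds $O(D_j/D_{j-1})$ neurons with weights $O(\rho_j)$. The layer norm is thus

$$
O\big(D_{j-1}(D_j/D_{j-1})^{1/2}\rho_j\big)=O(1).
$$

We have $s_j=(\rho_js_{j-1})^4$, and hence $s_j=D_j^{-5j/2}$. All inputs to product blocks are $O(1/b)$, so the errors divided by $s_j$ are negligible.

**Step 3: Amplification.** A linear combination whose coefficients have absolute sum $O(1)$ now gives $(s_J/D_J)P$. Pass this signal through identity blocks, multiplying by at most $B$ between consecutive blocks, until it is $P/b$. Read it out with weights $O(b)$. Errors relative to the signal scale remain negligible.

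Since $D_J=O(B^p)$ and $J\le\frac12\log_2(80p)$, amplification takes at most

$$
p(1+5J/2)+3\le\tfrac54p\log_2p+12p
$$

layers for large $B$. Steps 1 and 2 use at most an absolute multiple of $p$ layers. Further identity blocks give any larger depth. ∎

## B Proof of Theorem 3.1

We recall three results in the uniform norm. The *path norm* of a shallow network $\sum_kv_k\sigma(w_k\cdot x-b_k)+\text{const}$ is $\sum_k|v_k|\|w_k\|_2$.

- **(E1)** The unit ball of $C^R([0,1]^d)$ has entropy $O(\varepsilon^{-d/R})$ (Kolmogorov and Tikhomirov, 1959).
- **(E2)** The convex 1-Lipschitz functions on $[0,1]^d$ that vanish at $0$ have entropy $O(\varepsilon^{-d/2})$ (Bronshtein, 1976).
- **(E3)** A shallow ReLU network of path norm at most one is within $O(m^{-5/4})$ on $\Omega$ of a network with $m$ neurons and bounded path norm (Siegel, 2023; see also Bach, 2017). Rounding parameters gives entropy $O(\varepsilon^{-4/5}\log(1/\varepsilon))$ for small $\varepsilon$, modulo constants.

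### B.1 Smooth Activations: Upper Bound

We will find $\Gamma_L=(4/5+o(1))/\log_2L$ such that, for every integer $T\ge L$ and all $B\ge B_0(L,T)$,

$$
H(B,B^{L-T})\le B^{\Gamma_LT}. \tag{6}
$$

Fix $L$ and $T$, and put $t=\lceil\log_2L\rceil+4$.

**Step 1: Fixing the first layer.** On $[-3,3]^2$, the vector function $z^2(x)-z^2(0)$ and each of its derivatives have Euclidean norm $O(B)$. Multiply it by a cutoff and expand in a Fourier series. For every $R$, the coefficient vector at frequency $\nu$ has norm $O(B(1+|\nu|)^{-R})$.

Truncate at $|\nu|\le\sqrt B$. This changes $z^2$ by at most $B^{-T}$, and hence the output by $O(B^{L-1-T})$. We may therefore replace the first hidden layer by $O(B)$ fixed sines and cosines. After enlarging $B$ by a constant factor, every matrix $W_1,\dots,W_L$ has column norms summing to at most $B$.

**Step 2: Large and small neurons.** Delete neurons with no outgoing weights. In each layer, put

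$$
\omega_k=\|W_{:k}\|_2/B,\qquad \rho_i=\Big(\sum_kW_{ik}^2/\omega_k\Big)^{1/2}.
$$

Then

$$
\sum_k\omega_k\le1,\qquad \sum_k|W_{ik}|\le\rho_i,\qquad \sum_i\rho_i^2\le B^2.
$$

Neurons with $\rho_i=0$ are constant and can be ignored. The *level* of any other neuron is the least integer $j\ge1$ with $\rho_i>B^{1-j/2}$. Each layer has fewer than $B^j$ neurons of level at most $j$. A neuron of level $j$ has

$$
\rho_i\le B^{-(j-3)/2}. \tag{7}
$$

Call the fixed features, the output and the neurons of level at most $t$ *large*. There are at most $m=B^{t+1}$ of them. All other neurons are *small* and have $\rho_i\le1/B$. By padding, we may use the same list of large neurons for every network.

Subtract from each neuron's output its value at $x=0$. Neuron $k$ then applies

$$
\zeta_k(s)=\zeta(z_k(0)+s)-\zeta(z_k(0))
$$

to its centered input. Regard the bounded outputs of the large hidden neurons as independent variables $u$ in a fixed cube. The centered input of neuron $i$ becomes a function $S_i(u)$ of the variables from earlier layers. For large $B$, small neurons are contractions in the maximum norm. Thus each $S_i$ is $O(B)$-Lipschitz.

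Suppose two networks agree to within $O(B^{-T})$ in $S_i$ on the cube, and in $\zeta_i$ on $[-CB,CB]$, for every large $i$. Induction over layers shows that their centered outputs differ by $O(B^{L-1-T})$. By (E1) on unit intervals, specifying one $\zeta_i$ costs entropy $O(B^2)$. It remains to specify the $S_i$.

Replace the activation of each small neuron by its Taylor polynomial $\sum_{r=1}^Ra_{k,r}s^r$, with $R=T+1$. The coefficients are uniformly bounded and the inputs are $O(1/B)$. Hence $S_i$ is within $B^{-T}$ of the resulting polynomial $P_i(u)$.

**Step 3: Expansion over trees.** Give linear forms $\sum_kc_ku_k$ in the variables of one layer the Hilbert norm $(\sum_kc_k^2/\omega_k)^{1/2}$. Give tensors the corresponding tensor product norms. Since $\sum_k\omega_k\le1$, these norms dominate the sum of the absolute values of the coefficients.

We decompose the polynomial outputs of each layer into *terms*. A term $Y$ assigns a tensor $Y_k$ to each neuron $k$ of that layer, and contributes $Y_k(u,\dots,u)$ to its output. Let $\|Y\|_*$ be the operator norm of the matrix with rows $\sqrt{\omega_k}Y_k$. Then

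$$
\Big\|\sum_kW_{ik}Y_k\Big\|\le\rho_i\|Y\|_*. \tag{8}
$$

The *leaf term* has $Y_k=u_k$ for large $k$ and $Y_k=0$ otherwise. It satisfies $\|Y\|_*\le1$.

Given terms $Y^1,\dots,Y^r$ of the preceding layer, with $1\le r\le R$, and a level $j>t$, define

$$
X_k=a_{k,r}\bigotimes_{\nu=1}^r\Big(\sum_lW_{kl}Y^\nu_l\Big)
$$

for neurons $k$ of level $j$, and $X_k=0$ otherwise. Summing over all these choices gives the outputs of the small neurons. By (7) and (8), the matrix with rows $\sqrt{\omega_k}X_k$ has Hilbert–Schmidt norm at most

$$
CB^{-r(j-3)/2}\prod_\nu\|Y^\nu\|_*.
$$

Split its singular value decomposition into pieces $e=1,2,\dots$, where piece $e$ contains the singular values with indices in $[B^{e-1},B^e)$. Dividing row $k$ of a piece by $\sqrt{\omega_k}$ defines a new term $Y$. It has the form $Y=UX$, where $U$ acts on the neuron index and has rank less than $B^e$. The $s$th singular value is at most $s^{-1/2}$ times the Hilbert–Schmidt norm, so

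$$
\|Y\|_*\le CB^{-[r(j-3)+e-1]/2}\prod_\nu\|Y^\nu\|_*.
$$

Terms are therefore indexed by ordered rooted trees of height at most $L$. Each internal vertex $v$ has $r_v\le R$ children and labels $j_v>t$ and $e_v\ge1$. Define

$$
\operatorname{cost}=\sum_v\big[r_v(j_v-3)+e_v-1\big].
$$

A tree contributes to $P_i$ a tensor $Z=\sum_kW_{ik}Y_k$ whose coefficients have absolute sum $O(B^{1-\operatorname{cost}/2})$.

There are finitely many tree shapes, and polynomially many labelings of each given cost. Trees of cost greater than $2(T+2)$ therefore contribute at most $B^{-T}$ in total. Only $O(1)$ trees remain.

**Step 4: Cheap trees have small ranks.** Give each internal vertex $v$ capacity $j_v$, and the edge above it capacity $e_v$. Give each leaf capacity $t+1$, and the edge above it infinite capacity.

The entries of $Z$ are sums of products with one index at each vertex and one at each labeled edge. The vertex index specifies a neuron, and the edge index comes from a rank factorization of $U$. Each factor involves only adjacent indices. An index of capacity $\mu$ takes at most $B^\mu$ values.

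For a set $I$ of leaves, let $\operatorname{rank}_IZ$ be the rank of $Z$ viewed as a matrix with the indices in $I$ as rows. Suppose a set of vertices and edges of total capacity $\mu$ meets every path from $I$ to the other leaves. Fixing its indices leaves a matrix of rank at most one. Hence

$$
\operatorname{rank}_IZ\le B^\mu. \tag{9}
$$

**Lemma B.1.** *Let $v$ be an internal vertex. Divide the components of the tree with $v$ removed into three classes, possibly empty, with leaf sets $I_1,I_2,I_3$. Then $\prod_a\operatorname{rank}_{I_a}Z\le B^p$ for some $p\ge0$ satisfying*

$$
p\log_2\frac p{8(t+1)}\le\frac25\lambda\operatorname{cost},\qquad \lambda=\frac{t+1}{t-2}.
$$

*Proof.* Put $\Phi(\mu)=\mu\max\{0,\log_2(\mu/(t+1))\}$. This function is convex and nondecreasing. If $\mu\le\mu_1+\dots+\mu_r$, Jensen's inequality gives $\sum_\nu\Phi(\mu_\nu)\ge r\Phi(\mu/r)$. Therefore

$$
\Phi(\mu)\le\sum_\nu\Phi(\mu_\nu)+\mu\log_2r. \tag{10}
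$$

For integers $r\ge1$ we also have

$$
\log_2r\le\tfrac25(r+1), \tag{11}
$$

with equality at $r=4$.

Re-root the tree at $v$. For an original leaf $w$, set $\mu(w)=t+1$. For an internal vertex $w\ne v$, let $e(w)$ be the capacity of the edge by which it is entered, and set

$$
\mu(w)=\min\Big\{e(w),\ j_w,\ \sum_{w'\text{ child of }w}\mu(w')\Big\}.
$$

By induction, all original leaves at or beyond $w$ can be cut off with capacity $\mu(w)$. After re-rooting, $w$ has at most $r_w$ children. We claim that

$$
\Phi(\mu(w))\le\sum_{w'}\Phi(\mu(w'))+\tfrac25\lambda\big[r_w(j_w-3)+e(w)-1\big].
$$

This is trivial if $\mu(w)\le t+1$. Otherwise $\mu(w)\le\lambda(j_w-3)$ and $\mu(w)\le\lambda(e(w)-1)$, and the claim follows from (10) and (11). Distinct vertices are entered by distinct edges. Summing gives

$$
\sum_{w\text{ adjacent to }v}\Phi(\mu(w))\le\tfrac25\lambda\big[\operatorname{cost}-r_v(j_v-3)\big]. \tag{12}
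$$

Let $\mu_a$ be the smaller of $j_v$ and the sum of $\mu(w)$ over the neighbors of $v$ in class $a$. By (9), $\operatorname{rank}_{I_a}Z\le B^{\mu_a}$. Put $p=\mu_1+\mu_2+\mu_3$.

If class $a$ has $d_a\ge1$ components, then (11) gives

$$
\mu_a\log_2d_a\le\tfrac25\big[(d_a-1)j_v+2\mu_a\big].
$$

Over the nonempty classes, $\sum_a(d_a-1)\le r_v$. Also $j_v\le\lambda(j_v-3)$. Apply (10) to each $\mu_a$ and then to $p$, and use (12). This yields

$$
\Phi(p)\le\tfrac25\lambda\operatorname{cost}+(\tfrac45+\log_23)p\le\tfrac25\lambda\operatorname{cost}+3p,
$$

which proves the lemma. ∎

The remaining trees have cost at most $2(T+2)$. Either $p\le T/(\log_2L)^2$, or the logarithm in the lemma is at least $(1-o(1))\log_2L$. In both cases

$$
p\le p_*:=\frac{(4/5+o(1))T}{\log_2L},
$$

where $o(1)\to0$ as $L\to\infty$, uniformly in $T\ge L$.

**Step 5: Counting.** Refine each remaining tree to a binary tree on the same leaves. For a node with leaf set $I$, let $\mathcal U_I$ be the column space of the corresponding matrix of $Z$. If its children have leaf sets $I'$ and $I''$, then

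$$
\mathcal U_I\subset\mathcal U_{I'}\otimes\mathcal U_{I''},
$$

because projecting onto either child space leaves $Z$ unchanged.

Choose Euclidean orthonormal bases of all these spaces. The basis at a node is described by $\dim\mathcal U_I\dim\mathcal U_{I'}\dim\mathcal U_{I''}$ coefficients in $[-1,1]$. The sets $I'$, $I''$ and the complement of $I$ are unions of branches at one original vertex. By Lemma B.1, there are at most $B^{p_*}$ such coefficients. A leaf basis needs at most $m^2$ coefficients, and one further scalar of size $O(B)$ determines $Z$.

Each entry of $Z$ is a polynomial of bounded degree in these numbers, with $B^{O(1)}$ terms. Rounding them to precision $B^{-C}$ therefore determines $Z(u,\dots,u)$ to within $B^{-T}$. The total entropy, over all large neurons, is at most

$$
Cm(B^{p_*}+m^2+B^2)\log B\le B^{p_*+3t+4}.
$$

Since $t=o(T/\log L)$, this proves (6).

**Step 6: All accuracies.** Put $\gamma=\Gamma_LL/(L-1)$. Centered outputs are $O(B)$, so we may assume $\varepsilon\le CB$. The least $T\ge L$ with $B^{L-T}\le\varepsilon$ satisfies $B^{T-1}\le CB^L/\varepsilon$. Thus (6) gives (3) for large $B$ and $\varepsilon\ge B^{-4L/\gamma}$, a range that involves only finitely many $T$.

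In the remaining cases, the chain rule bounds derivatives of order at most $R$ by $C_RB^{LR}$. By (E1), $H(B,\varepsilon)\le CB^{2L}\varepsilon^{-2/R}$. Taking $R\ge4/\gamma$ gives (3) when $B$ is bounded or $\varepsilon<B^{-4L/\gamma}$. ∎

### B.2 Smooth Activations: Lower Bound

Choose $p=(4/5-o(1))L/\log_2L$ satisfying the depth condition of Proposition 3.2, and let $N=\lfloor B^{p/2}\rfloor$. The normalized tensor Fejér kernels centered on the grid $(2\pi/N)\mathbb Z^2$ are nonnegative, sum to one and interpolate on that grid. Their degree is less than $N$ in each variable.

Signed sums of these kernels are bounded by one and realize every sign pattern on the grid points in $\Omega$. There are at least a constant multiple of $B^p$ such points. Fix the sign at the origin and apply Proposition 3.2. This gives $H(CB,1/2)\gtrsim B^p$, so $\gamma_L\ge p/L$. ∎

### B.3 Piecewise Linear Activations

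**Upper bound.** Replace each neuron by $O(1)$ ReLUs and absorb $c$ into the weights. If $V\le B$, the product of the resulting layer norms is $O(B^L)$, whatever the value of $c$. By homogeneity, the network is $CB^L$ times a ReLU network whose layer norms are at most one. We cover this unit class.

For a function $h$ on $\Omega$, define the seminorm

$$
[h]=\inf\{\operatorname{Lip}\varphi+\operatorname{Lip}\psi:h=\varphi-\psi,\ \varphi,\psi\text{ convex}\}.
$$

Since $\sigma(\varphi-\psi)=\max(\varphi,\psi)-\psi$, we have $[\sigma\circ h]\le2[h]$. By Minkowski's inequality, the vector $([z_i])_i$ has Euclidean norm $O(1)$ in each layer $2,\dots,L+1$, where layer $L+1$ is the output. In particular, the original network satisfies

$$
[f_\theta]\le CV(\theta)^L. \tag{13}
$$

Let $q=\lceil\varepsilon^{-1/(10L)}\rceil$. In layer $\ell\ge2$, keep the $m_\ell=q^{L+1-\ell}$ neurons with the largest $[z_i]$. The others have $[z_i]\le Cm_\ell^{-1/2}$. Let $h_i$ be their total contribution to kept neuron $i$ in the next layer. The Minkowski and Cauchy–Schwarz inequalities give

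$$
\sum_i[h_i]\le C(m_{\ell+1}/m_\ell)^{1/2}=Cq^{-1/2}.
$$

Center all neurons at $x=0$. We specify the following data.

- Each $h_i$ to accuracy $\varepsilon$. After rounding $[h_i]$ up to a multiple of $\varepsilon$, (E2) gives total entropy $O(q^{-1/2}/\varepsilon+m_2\log(1/\varepsilon))$.
- The kept inputs of layer 2 to accuracy $\varepsilon$. By (E3), this costs $O(m_2\varepsilon^{-4/5}\log(1/\varepsilon))$.
- The weights between kept neurons, and their offsets $z_i(0)$, to accuracy $\varepsilon/m_2$. Offsets can be clipped to a bounded interval without changing the centered outputs. This costs $O(m_2^2\log(1/\varepsilon))$.

Absolute row sums are at most one, so these data determine the centered output to within $O(\varepsilon)$. Since $m_2=O(\varepsilon^{-1/10})$, we obtain

$$
H(B,\varepsilon)\le C(B^L/\varepsilon)^\kappa,\qquad \kappa=1-\frac1{20L}. \tag{14}
$$

Neither (13) nor (14) uses our conventions on $w_k$ and $c$.

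**Lower bound.** The following lemma is also needed in Appendix D.

**Lemma B.2.** *There is $c_1>0$ such that the following holds for large $B$. Let $F=h+g$, where $h$ is a shallow ReLU network and $g$ is a 1-periodic trigonometric polynomial. Suppose $|F|\le2$ on $\Omega$, and the path norm of $h$ plus $\|g\|_{H^{5/2}}$ is at most $c_1B^L$. Then $F$ is a uniform limit of networks with $V\le B$.*

*Proof.* We use the standard ridge representation of Sobolev functions (cf. Petrushev, 1998). Multiply $g$ by a cutoff equal to one near $\Omega$. Fourier inversion in polar coordinates gives $g(x)=\int_{S^1}G_\omega(\omega\cdot x)d\omega$, and Plancherel's theorem gives

$$
\int_{S^1}\|G_\omega''\|_{L^2}^2d\omega=C\int|\nu|^5|\hat g(\nu)|^2d\nu.
$$

Also $|\nabla g(0)|\le C\|g\|_{H^{5/2}}$. Taylor's formula on $[-2,2]$ now shows that $g$ is a uniform limit of shallow ReLU networks of path norm $O(\|g\|_{H^{5/2}})$.

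It remains to realize a shallow ReLU network $F$ with $|F|\le3$ and path norm $O(c_1B^L)$. On $\Omega$, we may assume that its neurons have unit input weights and bounded biases. Let $t_0$ be a kink of $\zeta$, and let $t_1$ lie inside a piece of nonzero slope. Near zero, $\sigma(u)$ is a linear combination of $\zeta(t_0+u)$, $\zeta(t_1+u)$ and $1$.

Thus the first hidden layer can compute $F/(aB)^{L-1}$ with layer norm $O(c_1a^{1-L}B)$. Each later layer uses one neuron near $t_1$ to multiply by $aB$, with layer norm $O(aB)$. These neurons receive signals of size $O(1/(aB))$, so they remain in their affine piece. Choose $a$ small and then $c_1$ small. ∎

For fixed large $B$, the closure of the class therefore contains, modulo constants, an $L^2$ ball of radius of order $N^{-5/2}$ in the mean-zero trigonometric polynomials of degree $N$. This space has dimension of order $N^2$. A volume comparison gives $H(B,\varepsilon)\gtrsim\varepsilon^{-4/5}$ for small $\varepsilon$. Hence $\gamma_L\ge4/5$. ∎

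## C Proof of Theorem 4.1

**Step 1: Approximating the image.** Let $p$ be the largest number with

$$
\tfrac54p\log_2p+(C_0+80\beta+3)p\le L.
$$

By Theorem 3.1, $\gamma\to0$ and $\gamma L/p\to1$ as $L\to\infty$. Put $M=B^p$.

Extend the pieces and edge functions periodically. By Jackson's theorem, each $g_j$ is within $O(M^{-\beta/2})$ of a bounded trigonometric polynomial of degree less than $M^{1/2}$. Each $\phi$ is within $O(M^{-\beta})$ of a bounded univariate one of degree less than $M$. Compute all these polynomials in parallel by Proposition 3.2. Carry the coordinates and finished values along with identity blocks.

Choose a smooth odd function $S$ with $|S|\le1$ and $S(s)\ge\min(s,1)$ for $s\ge0$. With $b$ as in Appendix A, the univariate block computes $s\mapsto S(bs)$ on $[-2,2]$. Iterating it $\lceil80\beta p\rceil$ times gives $\operatorname{sign}s$ whenever $M^{-\beta}\le|s|\le1$, up to negligible error.

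Apply these iterations to a fixed small multiple of each approximate edge equation. The polynomials are read out with weights $O(b)$, so the connecting layers have norm $O(B)$. A final layer of product blocks multiplies the approximate indicators and pieces. For $r$ factors, scale its inputs by $B^{-1/r}$ and its output by $B$.

We obtain a bounded network $f_M$ with $V\le CB$. Its error is $O(M^{-\beta/2})$ outside the vertical or horizontal $O(M^{-\beta})$-neighborhoods of the edges. For constant pieces, the error there is $O(M^{-\beta})$. In particular,

$$
\|f_M-f^*\|_{L^2}^2\le CM^{-\beta},\qquad V^{\gamma L}\le CM^{\gamma L/p}. \tag{15}
$$

The second exponent tends to one because the constants in Theorem 3.1 and Proposition 3.2 match.

**Step 2: An oracle inequality.** Consider data $y=\mathcal Sf^*+n^{-1/2}\xi$, where $\mathcal S$ maps linearly into a Hilbert space, $\|\mathcal Sh\|\le C\|h\|_\infty$, and $\xi$ is standard white noise. This covers tomography and, conditionally on the design, model (4).

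Write $A(\theta)=\max\{V(\theta),1\}^L$ and $\varepsilon_A^2=(A^\gamma/n)^{2/(2+\gamma)}$. Consider networks with $A(\theta)\le A$ and $\|\mathcal S(f_\theta-f^*)\|\le r$. By (3) and Dudley's entropy integral,

$$
\mathbb E\sup n^{-1/2}|\langle\xi,\mathcal S(f_\theta-f^*)\rangle|\le Cn^{-1/2}\big(A^{\gamma/2}r^{1-\gamma/2}+r\big). \tag{16}
$$

The last term accounts for the one-dimensional space of constants.

For $r\ge C'\varepsilon_A$, the right side is at most $r^2/100$. By Gaussian concentration, the supremum exceeds $r^2/50$ with probability at most $\exp(-nr^2/C)$. Since $n\varepsilon_A^2=(nA^2)^{\gamma/(2+\gamma)}$, these probabilities sum to $o(1)$ over dyadic $A$ and $r$. Thus, with probability tending to one, every network satisfies

$$
2n^{-1/2}|\langle\xi,\mathcal S(f_\theta-f^*)\rangle|\le\tfrac12\|\mathcal S(f_\theta-f^*)\|^2+C\varepsilon_{A(\theta)}^2.
$$

The penalty (5) dominates the last term for large $n$. Comparing a penalized fit with $f_M$ gives

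$$
\|\mathcal S(\hat f-f^*)\|^2+\varepsilon_{A(\hat\theta)}^2\le C\|\mathcal S(f_M-f^*)\|^2+C\log n\,\Big(\frac{M^{\gamma L/p}}n\Big)^{2/(2+\gamma)}. \tag{17}
$$

**Step 3: Unseen pixels.** The clipped networks with $A(\theta)\le A$ have an $\varepsilon_A$-net of log-cardinality $O(n\varepsilon_A^2)$. Indeed, (3) handles the centered functions, and the additive constant matters only in an interval of length $O(A)$. Apply Bernstein's inequality to the squared errors of the net points, and sum over dyadic $A$. With probability tending to one, every network satisfies

$$
\|\bar f_\theta-f^*\|_{L^2}^2\le C\|f_\theta-f^*\|_n^2+C\varepsilon_{A(\theta)}^2. \tag{18}
$$

**Parts (a) and (b).** Take $M=n^{1/(\beta+1)}(\log n)^{1/\beta}$. By (15) and Markov's inequality, $\|f_M-f^*\|_n^2\le n^{-\beta/(\beta+1)}$ with probability tending to one. For large $L$, the last term of (17) is $O(n^{-\beta/(\beta+1)+\eta/2})$. Now (17) and (18) prove (a).

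In (b), the network $f_M$ is feasible. Hence $V(\hat\theta)\le CB$, and (18) gives the result.

**Part (c).** The Fourier slice theorem gives

$$
\|\mathcal Rh\|^2=C\int\frac{|\hat h(\nu)|^2}{|\nu|}d\nu=C'\iint\frac{h(x)h(x')}{|x-x'|}dx\,dx'.
$$

Put $\delta=M^{-\beta}$. The integral of $|x-x'|^{-1}$ over a $\delta$-neighborhood of a Lipschitz graph is $O(\delta\log(1/\delta))$, uniformly in $x$. Therefore $\|\mathcal R(f_M-f^*)\|^2\le CM^{-2\beta}\log M$.

Take $M=n^{1/(2\beta+1)}$. For large $L$, (17) gives

$$
\|\mathcal R(\hat f-f^*)\|^2\le Cn^{-2\beta/(2\beta+1)+\eta/2}.
$$

Since $\beta\ge1$, we have $\|f^*(\cdot+h)-f^*\|_{L^2}^2\le C|h|$. Averaging over $|h|\le1/\Lambda$ shows that the energy of $f^*$ above frequency $\Lambda$ is $O(1/\Lambda)$. The filtered fit thus has squared error at most

$$
C\Lambda\|\mathcal R(\hat f-f^*)\|^2+C/\Lambda.
$$

Taking $\Lambda=n^{\beta/(2\beta+1)}$ completes the proof. ∎

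## D Proof of Theorem 4.2

We show that a network of small norm blurs the edge, while an efficient network of large norm fits too much noise. Note that $3/5\le\alpha<2/3$. All events below have probability tending to one.

**Step 1: Small norm.** Put $A_0=an^\alpha$, where $a>0$ is a small constant. By (13), networks with $V^L\le A_0$ are $CA_0$-Lipschitz. Let $\delta=1/(8CA_0)$. The strip $|x_1-1/2|\le\delta$ contains $k\ge n\delta$ sample points. Conditionally on which points lie in the strip and on their second coordinates, their values under $f^*$ are independent fair bits.

Restrict these networks to the line $x_1=1/2$ and clip them to $[0,1]$. By (13) and (E2) in dimension one, the restrictions have a $1/8$-net of log-cardinality $O(A_0^{1/2})$. This is $o(k)$ because $\alpha<2/3$.

By Hoeffding's inequality and a union bound, every net function differs by at least $1/2$ from at least $k/4$ of the bits. At those points, the corresponding network has error at least $1/2-1/8-1/8=1/4$. Consequently, for small $a$, every network with $V^L\le A_0$ satisfies

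$$
\|f_\theta-f^*\|_n^2\ge\delta/64>n^{-\alpha}.
$$

**Step 2: A competitor that fits the noise.** For each power of two $A\in[A_0/2,n^{9/10}]$, put

$$
N=\lfloor a'(A\sqrt n)^{2/7}\rfloor,\qquad D=(2N+1)^2,
$$

where $a'>0$ is a small constant. Let $e_1,\dots,e_D$ be the real orthonormal basis of 1-periodic trigonometric polynomials of degree at most $N$. Define

$$
g=\sum_{j=1}^D\langle\xi,e_j\rangle_ne_j,\qquad G=\|g\|_{L^2}^2=\langle\xi,g\rangle_n.
$$

We have $\sum_je_j^2=D=O(n^{4/5})$. By the matrix Bernstein inequality (Tropp, 2012), the empirical Gram matrix is within $1/2$ of the identity. Given the design, the coefficients of $g$ are Gaussian with covariance equal to this matrix divided by $n$. Hence, simultaneously for the $O(\log n)$ values of $A$,

$$
\frac D{4n}\le G\le\frac{2D}n,\qquad \|g\|_n^2\le\tfrac32G,\qquad \|g\|_\infty\le C\sqrt{\frac{D\log n}n}\le1.
$$

The last bound follows from a Gaussian union bound on a grid of spacing a small multiple of $1/N$, together with Bernstein's inequality for trigonometric polynomials. In particular,

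$$
G\asymp n^{-5/7}A^{4/7}\gtrsim n^{-13/35},\qquad \|g\|_{H^{5/2}}\le C(a')^{7/2}A.
$$

Let $h$ be the linear ramp from $0$ to $1$ of width $n^{-1/2}$ across the edge. Its path norm is $2\sqrt n=o(A)$. Both $\|h-f^*\|_n^2$ and $|\langle\xi,h-f^*\rangle_n|$ are $O(n^{-1/2})=o(G)$.

For small $a'$, Lemma B.2 shows that $F=h+g$ is a uniform limit of networks with $V^L\le A$. Moreover,

$$
\|y-F\|_n^2-\|\xi\|_n^2\le\tfrac32G-2G+o(G)\le-G/3.
$$

Every efficient network with $V^L\ge A$ does at least as well, up to $1/n$. It therefore satisfies

$$
\langle\xi,f_\theta-f^*\rangle_n\ge G/8\gtrsim n^{-5/7}A^{4/7}. \tag{19}
$$

**Step 3: Large norm.** Suppose an efficient network has $V^L>A_0$ and $\|f_\theta-f^*\|_n\le r:=n^{-\alpha/2}$.

If $V^L>n^{9/10}$, use the largest $A$ from Step 2. The right side of (19) is then of order $n^{-1/5}$. By Cauchy–Schwarz, the left side is at most $2r\le2n^{-3/10}$, a contradiction.

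Otherwise choose $A$ with $A\le V^L<2A$. Apply the chaining bound (16) with the entropy estimate (14), followed by Gaussian concentration. Simultaneously for all these $A$, the left side of (19) is at most

$$
Cn^{-1/2}\big(A^{\kappa/2}r^{1-\kappa/2}+r\log n\big).
$$

The second term is $o(G)$. Since $\kappa/2<4/7$ and $A\gtrsim n^\alpha$, the ratio of the first term to $G$ is at most

$$
Cn^{3/14}A^{\kappa/2-4/7}r^{1-\kappa/2}\le Cn^{\frac3{28}[2-\alpha(10-7\kappa)]}.
$$

Finally,

$$
\alpha(10-7\kappa)=2\,\frac{3+7/(20L)}{3+1/(3L)}>2.
$$

The ratio therefore tends to zero, which contradicts (19).

The estimates (13) and (14) hold for unrestricted $w_k$ and $c$, and the competitor remains admissible in that larger class. This proves the last assertion as well. ∎
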